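\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\ind}[1]{\mathbf{1}\left\{ #1 \right\}}
\newcommand{\Inv}{\mathcal{I}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\lcm}{lcm}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Bias of the Plug-In Entropy Estimator and the Prime Factors of
  the Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Suppose that the block entropy $H(k)$ of a stationary ergodic
  process is estimated by the empirical entropy of non-overlapping
  $k$-blocks. Unless the process is totally ergodic, the estimator may
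  have a bias $b(k)\le\log k$ that no amount of data removes. We ask
  for which block lengths a single process can make this bias large.
  We show that $b(k)\le\sum_{d|k}\min\{\Lambda(d),kr_d\}$, where
  $\Lambda$ is the von Mangoldt function and the numbers $r_d\ge 0$
  sum to at most $H(1)$ minus the entropy rate. Conversely, for any
  summable $r_d$, some binary process has at least this bias for all
  large $k$. As a result, the bias can be exactly $\log k$ for almost
  all $k$, and a set of block lengths forces it to approach zero along
  a subsequence if and only if the reciprocals of the primes in the
  set have an infinite sum. Along the primes there remains a random
  error, whose worst typical size is $k^{1/2+o(1)}$. The upper bound
  on the bias extends Tao's entropy decrement argument to arbitrary
  moduli and block lengths, with the best possible constant.
\end{abstract}

\section{Results}
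\label{secResults}

For IID data over a fixed finite alphabet, the bias of the plug-in
entropy estimator is a small-sample effect, and it is well understood
\cite{Paninski03,JiaoOthers15}. For ergodic processes, most attention
has gone to the estimator divided by the block length, which
approaches the entropy rate when the sample is exponentially long
\cite{OrnsteinWeiss90,Shields96,Debowski16}. This paper concerns an
error that the division hides and that persists for an infinite
sample.

Let $(X_i)_{i=-\infty}^{\infty}$ be a stationary ergodic process over
a finite alphabet $\mathbb{X}$, with $\abs{\mathbb{X}}\ge 2$. We write
$X_k^l=(X_i)_{k\le i\le l}$, $H(k)=H(X_1^k)$, and $h=\lim_k H(k)/k$.
Logarithms are binary. As in D\k{e}bowski \cite{Debowski16}, the
plug-in estimator $H(k,X_1^n)$ is the entropy of the distribution
\begin{align}
  w\mapsto\frac{1}{\floor{n/k}}\sum_{i=1}^{\floor{n/k}}
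  \ind{X_{(i-1)k+1}^{ik}=w}.
\end{align}
Let $T$ be the shift and let $\Inv_m$ be the algebra of
$T^m$-invariant events. The ergodic theorem for $T^k$ gives
\begin{align}
  \lim_{n\to\infty}H(k,X_1^n)=L(k)\text{ a.s.},
\end{align}
where the random variable $L(k)$ is the entropy of the distribution
$P(X_1^k=\cdot\,|\Inv_k)$. The asymptotic bias is therefore a mutual
information,
\begin{align}
  b(k):=H(k)-\lim_{n\to\infty}\E H(k,X_1^n)=I(X_1^k;\Inv_k).
\end{align}
By the conditional Jensen inequality, the bias for any finite sample
is at least $b(k)$.

It is remarked in \cite{Debowski16} that $L(k)=H(k)$ for ergodic
processes. The theorems of that paper do not depend on this remark,
which is correct when $T^k$ is ergodic but fails in general. For the
alternating sequence $\ldots0101\ldots$ we have $L(2)=0$ and $H(2)=1$.
The obstruction is classical \cite[Section 9.8]{Gallager68},
\cite{Shields96}. The algebra $\Inv_k$ records the phase of the
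process modulo a divisor of $k$, and non-overlapping blocks all share
one phase. In particular,
\begin{align}
  0\le b(k)\le\log k.
\end{align}

For one block length nothing more can be said, since a process of
period $k$ has $b(k)=\log k$. But a statistician may try many block
lengths on the same process. Can one process spoil all of them? If
not, which sets of block lengths can it spoil, and by how much? To our
knowledge, these questions have not been considered.

The answer depends on how $k$ factorizes. Throughout, $p$ denotes a
prime and $d=p^a$, $a\ge 1$, a prime power. We put
$\Lambda(p^a)=\log p$, so that $\log m=\sum_{d|m}\Lambda(d)$. For a
family $r=(r_d)$ of nonnegative numbers, called rates, we truncate
this sum as follows:
\begin{align}
  B_r(k,m)=\sum_{d|m}\min\{\Lambda(d),kr_d\}.
\end{align}

\begin{theorem}
  \label{theoUpper}
  For every stationary ergodic process over a finite alphabet there
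  are rates $r_d\ge 0$ such that
  \begin{align}
    \label{Budget}
    \sum_d r_d&\le H(1)-h,
    \\
    \label{Upper}
    I(X_1^k;\Inv_m)&\le B_r(k,m)\quad\text{for all }k,m\ge 1.
  \end{align}
  In particular, $b(k)\le B_r(k,k)$ for all $k$.
\end{theorem}

A residue modulo $m$ consists of one digit of $\Lambda(d)$ bits for
each $d|m$. Theorem \ref{theoUpper} says that a process discloses its
phases no faster than if it sent each digit over a separate channel of
rate $r_d$. One allocation of rates serves all $k$ and $m$ at once.
For large $k$ there is no further limit on the size of the bias:

\begin{theorem}
  \label{theoLower}
  For any rates with $\sum_d r_d<\infty$ there are a binary stationary
  ergodic process and a number $k_0$ such that
  \begin{align}
    I(X_1^k;\Inv_m)\ge B_r(k,m)
  \end{align}
  for all $k\ge k_0$ and all $m$ dividing $\lcm(1,\ldots,k)$. In
  particular, $b(k)\ge B_r(k,k)$ for all $k\ge k_0$.
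\end{theorem}

The value of $\sum_d r_d$ plays no role here, because finitely many
positive rates can be made arbitrarily small without changing
$B_r(k,m)$ for large $k$. Together, the two theorems give a
characterization. \emph{A sequence is eventually dominated by the bias
of some ergodic process if and only if it is eventually dominated by
$B_r(k,k)$ for some summable rates.}

A prime block length shares its rate with no other prime, which leads
to an inequality with an exact constant:

\begin{theorem}
  \label{theoPrimes}
  Every stationary ergodic process satisfies
  \begin{align}
    \label{Primes}
    \sum_p\frac{b(p)}{p}\le H(1)-h.
  \end{align}
  The supremum of the left-hand side over such processes with alphabet
  $\mathbb{X}$ equals $\log\abs{\mathbb{X}}$.
\end{theorem}

Composite block lengths do share rates, and they behave very
differently. In the next statement, ``process'' means a stationary
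ergodic process over $\mathbb{X}$.

\begin{theorem}
  \label{theoTests}
  Let $S$ be an infinite set of natural numbers and let
  $\phi:\mathbb{N}\to[0,\infty)$ be nondecreasing.
  \begin{enumerate}
  \item We have $\liminf_{k\in S}b(k)=0$ for every process if and only
    if
    \begin{align}
      \label{TestGood}
      \sum_{p\in S}\frac{1}{p}=\infty.
    \end{align}
    Otherwise some process has $b(k)\ge 1$ for all large $k\in S$.
  \item Some process has $b(k)=\log k$ for all large $k\in S$ if and
    only if
    \begin{align}
      \label{TestBad}
      \sum_{n=1}^\infty\frac{\log\lcm(S\cap[1,n])}{n^2}<\infty.
    \end{align}
    In particular, some process has $b(k)=\log k$ for all but
    $O(x\log\log x/\log x)$ of the numbers $k\le x$.
  \item Some process has $\frac{1}{n}\sum_{k=1}^n b(k)\ge\phi(n)$ for
    all large $n$ if and only if
    \begin{align}
      \label{TestMean}
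      \sum_{n=1}^\infty\frac{2^{\phi(n)}}{n^2}<\infty.
    \end{align}
  \end{enumerate}
\end{theorem}

Thus a single process can attain the largest possible bias for almost
all block lengths, although no process keeps the bias away from zero
for all of them. By the third claim, the average bias can stay above
\begin{align}
  \log n-\log\log n-c\log\log\log n
\end{align}
for all large $n$ exactly when $c>1$.

A small bias does not yet make the estimator accurate, since the limit
$L(k)$ is random. Consider the asymptotic mean square error
\begin{align}
  e(k)=\E\,[L(k)-H(k)]^2.
\end{align}

\begin{theorem}
  \label{theoError}
  Every stationary ergodic process over a finite alphabet satisfies
  \begin{align}
    \label{ErrorUpper}
    \sum_{p\le x}e(p)=o(x^2).
  \end{align}
  On the other hand, for any summable sequence $\epsilon_j\ge 0$ there
  is a binary stationary ergodic process such that, for all large
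  primes,
  \begin{align}
    \label{ErrorLower}
    e(p)\ge\epsilon_{\floor{\log p}}^2\,p\log p.
  \end{align}
\end{theorem}

Hence the root mean square error is $o(\sqrt{p\log p})$ along a set of
primes of relative density one, and it can be at least
$\sqrt{p}/\log p$ for every large prime. None of these errors occurs
for overlapping blocks, whose empirical distribution converges to the
true one for every ergodic process.

The closest earlier work comes from number theory. In his work on the
logarithmically averaged Chowla conjecture, Tao \cite{Tao16}
introduced the entropy decrement argument. It shows that, at some
scale, a block of a finite-valued sequence starting at a random
integer carries little information about the residues of that integer
modulo the primes of that scale. Tao and Ter\"av\"ainen
\cite{TaoTeravainen19}, \cite[Proposition 4.3]{TaoTeravainen18}
refined it into a bound on a series of the form
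\begin{align}
  \label{TT}
  \sum_j 2^{-j}I\big(X_1^{C2^j};Y_j\,\big|\,(Y_i)_{i<j}\big),
\end{align}
where $Y_j$ collects the residues modulo the primes in
$(2^j,2^{j+1}]$. Applied to a stationary process, their argument gives
(\ref{Primes}) up to a constant factor. So the convergence of that
series, and with it the sufficiency of (\ref{TestGood}), should be
credited to them. Their telescoping follows one increasing chain of
moduli. What we add is a bound for all moduli simultaneously, however
their factors overlap, and the constructions showing that this bound
and its constant are optimal.

Several other ideas are borrowed. To handle overlapping moduli we
combine the telescoping with uncrossing, a standard way of proving
inequalities of Shearer type
\cite{ChungOthers86,BalisterBollobas12}. The process in Theorem
\ref{theoLower} is built by filling arithmetic progressions with
periodic patterns, as for Toeplitz sequences \cite{JacobsKeane69}. The
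proof of (\ref{ErrorUpper}) joins the usual decomposition from the
Shannon-McMillan-Breiman theorem with the orthogonality that underlies
the Tur\'an-Kubilius inequality.

We leave two questions open:
\begin{enumerate}
\item Our characterization is up to domination. Which sequences are
  equal to the bias of an ergodic process?
\item Is there a similar characterization of $e(k)$ that covers
  composite block lengths?
\end{enumerate}

Sections \ref{secUpper}--\ref{secError} contain the proofs of Theorems
\ref{theoUpper}--\ref{theoError}, in this order.

\section{Proof of Theorem \ref{theoUpper}}
\label{secUpper}

We first collect three properties of the function
\begin{align}
  G_k(m)=H(X_1^k|\Inv_m)/k.
\end{align}
From them we derive an inequality for an arbitrary list of block
lengths and moduli. The rates are then obtained by convex duality.

Let $Uf=f\circ T$ and $\Pi_m f=\E(f|\Inv_m)$ for $f\in L^2$. By the
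mean ergodic theorem, $\Pi_m$ is the strong limit of the averages of
the powers of $U^m$. Hence the projections $\Pi_m$ commute with $U$
and with each other, and
\begin{align}
  \label{Average}
  \Pi_1=\frac{1}{m}\sum_{i=1}^{m}U^i\Pi_m.
\end{align}
A function is fixed by both $U^m$ and $U^{m'}$ if and only if it is
fixed by $U^{\gcd(m,m')}$, so
\begin{align}
  \label{Commute}
  \Pi_m\Pi_{m'}=\Pi_{\gcd(m,m')}.
\end{align}
By ergodicity $\Pi_1$ is the expectation. Thus (\ref{Average}) yields
\begin{align}
  \label{Domination}
  P(A|\Inv_m)\le mP(A)\text{ a.s.}
\end{align}
for each event $A$. In particular, $\Inv_m$ has at most $m$ atoms up
to null sets, and we get the first property,
\begin{align}
  \label{Cap}
  G_k(1)-G_k(m)=\frac{I(X_1^k;\Inv_m)}{k}\le\frac{\log m}{k}.
\end{align}

The shift maps the algebra $\Inv_m$ onto itself. So $G_k(m)$ is the
mean of the first $k$ terms of the nonincreasing sequence
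$H(X_0|X_{-i}^{-1},\Inv_m)$, $i\ge 0$. By (\ref{Cap}), its limit in
$k$ is $h$. This gives the second property,
\begin{align}
  \label{Monotone}
  H(1)\ge G_k(m)\ge G_{k+1}(m)\ge h.
\end{align}

Next, let $g=\gcd(m,m')$ and $l=\lcm(m,m')$. By (\ref{Commute}), the
algebras $\Inv_m$ and $\Inv_{m'}$ are conditionally independent given
their common subalgebra $\Inv_g$. Both are contained in $\Inv_l$.
Hence
\begin{align}
  I(X_1^k;\Inv_{m'}|\Inv_g)&\le I(X_1^k,\Inv_m;\Inv_{m'}|\Inv_g)
  \nonumber\\
  &=I(X_1^k;\Inv_{m'}|\Inv_m)\le I(X_1^k;\Inv_l|\Inv_m),
\end{align}
which is the third property,
\begin{align}
  \label{Submodular}
  G_k(l)+G_k(g)\le G_k(m)+G_k(m').
\end{align}

Now take a natural number $N$ and a list of pairs $(k_j,m_j)$,
$1\le j\le J$, with $k_1\le\ldots\le k_J$ and with repetitions
allowed. We keep $N$ registers $a_1,\ldots,a_N$, initially equal to
$1$. In step $j$ we set $c=m_j$ and perform, for $i=1,\ldots,N$ in
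turn, the substitution
\begin{align}
  \label{Exchange}
  (a_i,c)\leftarrow(\lcm(a_i,c),\gcd(a_i,c)).
\end{align}
Let $c_j$ be the final value of $c$ in step $j$.

Let us follow one prime power $d$ through this step. If $d\nmid m_j$,
the set of registers divisible by $d$ does not change and
$d\nmid c_j$. If $d|m_j$ and some register is not divisible by $d$,
exactly one more register becomes divisible by $d$, and again
$d\nmid c_j$. In the remaining case $d|c_j$. Consequently, $d|c_j$ if
and only if $d$ divides $m_j$ and at least $N$ of the numbers
$m_1,\ldots,m_{j-1}$.

Let $\Phi_j$ be the value of $\sum_i G_{k_j}(a_i)$ after step $j$, and
let $\Phi_0=NH(1)$. By (\ref{Monotone}), the value of
$\sum_i G_{k_j}(a_i)$ before step $j$ is at most $\Phi_{j-1}$. By
(\ref{Submodular}), substitution (\ref{Exchange}) does not increase
$G_{k_j}(c)+\sum_i G_{k_j}(a_i)$. Therefore
\begin{align}
  G_{k_j}(c_j)-G_{k_j}(m_j)\le\Phi_{j-1}-\Phi_j.
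\end{align}
We add inequality (\ref{Cap}) for the pair $(k_j,c_j)$, sum over $j$,
and use $\Phi_J\ge Nh$. The result is
\begin{align}
  \label{Decrement}
  \sum_{j=1}^J\frac{I(X_1^{k_j};\Inv_{m_j})}{k_j}
  \le N[H(1)-h]+\sum_{j=1}^J\frac{\log c_j}{k_j}.
\end{align}

It remains to find the rates. Conditions (\ref{Budget}) and
(\ref{Upper}) define closed subsets of the compact space
$\prod_d[0,\Lambda(d)]$. So it suffices to satisfy (\ref{Budget})
together with (\ref{Upper}) for $(k,m)$ in a given finite set $Q$. We
set $r_d=0$ if $d$ divides none of the moduli in $Q$. The other rates
range over a finite-dimensional box, on which the functions
\begin{align}
  f_0(r)&=H(1)-h-\sum_d r_d,
  \\
  f_{k,m}(r)&=\frac{B_r(k,m)-I(X_1^k;\Inv_m)}{k},\quad(k,m)\in Q,
\end{align}
are continuous and concave.

Suppose that no $r$ makes all of them nonnegative. The vectors that
lie coordinatewise below $(f_0(r),(f_{k,m}(r))_Q)$ for some $r$ then
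form a closed convex set that misses the origin. By the separation
theorem, there are coefficients $N,\lambda_{k,m}\ge 0$ such that
\begin{align}
  \label{Separation}
  \max_r\Big[Nf_0(r)+\sum_{(k,m)\in Q}\lambda_{k,m}f_{k,m}(r)\Big]<0.
\end{align}
Since the functions are bounded, we may perturb and rescale the
coefficients so that all of them are positive integers.

Form a list $(k_j,m_j)$, ordered by $k_j$, in which each pair
$(k,m)\in Q$ occurs $\lambda_{k,m}$ times. If $d$ divides fewer than
$N$ of the numbers $m_j$, put $r_d=0$. Otherwise put
$r_d=\Lambda(d)/k_{j(d)}$, where $j(d)$ is the $N$-th index with
$d|m_j$. In both cases
\begin{align}
  \sum_{j:\,d|m_j}\min\Big\{\frac{\Lambda(d)}{k_j},r_d\Big\}
  =Nr_d+\sum_{j:\,d|c_j}\frac{\Lambda(d)}{k_j},
\end{align}
because the minimum is $r_d$ for the first $N$ indices and
$\Lambda(d)/k_j$ for the later ones. Summation over $d$ gives
\begin{align}
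  \sum_j\frac{B_r(k_j,m_j)}{k_j}=N\sum_d r_d+\sum_j\frac{\log c_j}{k_j}.
\end{align}
By (\ref{Decrement}), the bracket in (\ref{Separation}) is nonnegative
for this $r$. This contradiction completes the proof.

\section{Proof of Theorem \ref{theoLower}}
\label{secLower}

We will construct a process that does send each digit of its phase
over a separate channel. The channels are residue classes modulo
powers of two. An observer first reads the phase modulo a large power
of two, and this tells where the other channels are.

Let $Z$ be a Haar distributed profinite integer, that is, a consistent
family of uniformly distributed residues $Z\bmod m$, $m\ge 1$.
Residues with coprime moduli are independent. We begin with three
observations, which will also serve in later sections.
\begin{enumerate}
\item \emph{Phases.} The invariant algebra of $z\mapsto z+m$ is
  generated by $z\bmod m$. This remains true for the product with an
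  IID process, because the latter is mixing. So if $(X_t)$ is a
  stationary coding of $(Z+t)_t$ and of an independent IID process,
  then it is ergodic and
  \begin{align}
    \label{Phase}
    P(X_1^k=w|\Inv_m)=P(X_1^k=w|Z\bmod m),
  \end{align}
  both sides being limits of the same ergodic averages.
\item \emph{Markers.} Let some residues modulo $M$ be marked with $0$
  and some others with $1$, so that each integer in $[1,M/2]$ is a
  residue marked $0$ minus a residue marked $1$. Suppose that $X_t$
  equals the mark of $Z+t$ whenever there is one. Then $X_1^M$
  determines $Z\bmod M$. Indeed, two distinct candidates differ by a
  number in $[1,M/2]$ when taken in a suitable order, so they
  prescribe opposite symbols at some $t\in[1,M]$.
\item \emph{Packing.} Let $M$ be a power of two and let $F$ be a union
  of residue classes modulo $M$. If $N_i\ge M$ are powers of two and
  $\sum_i 1/N_i$ does not exceed the density of $F$, then $F$ contains
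  disjoint residue classes with moduli $N_i$. As for the Kraft
  inequality, they can be chosen greedily in the order of
  nondecreasing moduli.
\end{enumerate}

For odd $d$ we modify the rates. Put $r'_d=r_d+\Lambda(d)/d^2$ for
$d>d_0$ and $r'_d=\eta$ for $d\le d_0$, where $d_0$ is so large and
$\eta>0$ so small that $\sum_{d\text{ odd}}r'_d\le 2^{-8}$. Let $N_d$
be the power of two satisfying
\begin{align}
  \label{Nd}
  \frac{\Lambda(d)}{8r'_d}<N_d\le\frac{\Lambda(d)}{4r'_d}.
\end{align}
Then $N_d\ge 64$, and $N_d\le d^2$ for $d>d_0$. To each odd $d$ we
allot $\ceil{\Lambda(d)}\le 2\Lambda(d)$ classes modulo $N_d$. Their
total density is at most $16\sum_d r'_d\le 4/64$. To each $d=2^a$ with
$a\ge 7$ we allot one class modulo
\begin{align}
  N_{2^a}=2^{\max\{6,\ceil{a/3}\}}.
\end{align}
These classes have total density $15/64$. By the packing observation,
all allotted classes fit disjointly into the $31$ classes
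$33,\ldots,63$ modulo $64$.

For $d=p^a$, let $\delta_d(z)=\floor{(z\bmod p^a)/p^{a-1}}$ be the
$a$-th digit of $z$ in base $p$. We define $X_t=f(Z+t)$, where:
\begin{itemize}
\item $f(z)=1$ if $z\bmod 64\in[0,31]$;
\item $f(z)=\delta_{2^a}(z)$ on the class allotted to $2^a$;
\item $f(z)$ is the $i$-th bit of $\delta_d(z-(z\bmod N_d))$ on the
  $i$-th class allotted to an odd $d$;
\item $f(z)=0$ elsewhere, in particular if $z\bmod 64=32$.
\end{itemize}

Choose $k_0\ge 64$ so that $k_0\ge 2N_d$ for all odd $d\le d_0$. Let
$k\ge k_0$ and $\ell=\floor{\log k}$. We claim that $X_1^k$ determines
\begin{align}
  W=Z\bmod 2^{3\ell}.
\end{align}
By the marker observation, it determines $Z\bmod 64$. Suppose that
$Z\bmod 2^{a-1}$ is known, where $7\le a\le 3\ell$. Since
$N_{2^a}\le\min\{k,2^{a-1}\}$, we can locate a time $t\in[1,k]$ at
which $Z+t$ lies in the class allotted to $2^a$. The symbol $X_t$ is
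the missing digit of $(Z+t)\bmod 2^a$, and the claim follows by
induction.

Now let $m=2^vm'$ divide $\lcm(1,\ldots,k)$, with $m'$ odd. We have
$2^v\le k$ and $N_d\le k^2\le 2^{3\ell}$ for every $d|m'$. So $W$
determines $Z\bmod 2^v$ and each $Z\bmod N_d$. Call an interval
$[t,t+N_d)$ a $d$-frame if $(Z+t)\bmod N_d=0$. Such a frame carries
all bits of $\delta_d(Z+t)$, at positions determined by $W$.

For each $d|m'$ we will select one $d$-frame as a function of $W$. Let
$t_d$ be its starting point and let $A_d$ be the set of indices of
those of its bits that fall in $[1,k]$. For $d=p^a$, let $g_d(A)$ be
the joint entropy of the bits with indices in $A$ of a uniform element
of $\{0,\ldots,p-1\}$.

Given $W$, the residue $Z\bmod m'$ is uniform. The map from this
residue to $(\delta_d(Z+t_d))_{d|m'}$ is a bijection, since for each
$p$ we can recover $Z\bmod p$, $Z\bmod p^2$, and so on. Thus, given
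$W$, these digits are independent and uniform. The selected bits are
then functions of $X_1^k$ as well as of $Z\bmod m'$, so
\begin{align}
  H(Z\bmod m|X_1^k)&=H(Z\bmod m'|X_1^k,W)
  \nonumber\\
  &\le\log m'-\sum_{d|m'}\E g_d(A_d).
\end{align}
In view of (\ref{Phase}), this means that
\begin{align}
  \label{SumDigits}
  I(X_1^k;\Inv_m)\ge\sum_{d|2^v}\Lambda(d)+\sum_{d|m'}\E g_d(A_d).
\end{align}

If $k\ge 2N_d$, we select a frame contained in $[1,k]$ and obtain
$g_d(A_d)=\Lambda(d)$. Otherwise $d>d_0$ and
$k':=\min\{k,N_d\}\ge k/2$. Let $A$ be the set of indices of the
classes allotted to $d$ that are visited by $Z+1,\ldots,Z+k'$. Each
index belongs to $A$ with probability $k'/N_d$. Shearer's inequality
\cite{ChungOthers86} states that a random set containing each index
with probability $\theta$ retains on average at least the fraction
$\theta$ of the joint entropy. Hence $\E g_d(A)\ge k'\Lambda(d)/N_d$.
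The interval $[1,k']$ meets at most two frames. Since $g_d$ is
monotone and subadditive, one of them has $g_d(A_d)\ge g_d(A)/2$, and
we select it. By (\ref{Nd}),
\begin{align}
  \E g_d(A_d)\ge\frac{k\Lambda(d)}{4N_d}\ge kr'_d\ge kr_d.
\end{align}
In both cases $\E g_d(A_d)\ge\min\{\Lambda(d),kr_d\}$, so the theorem
follows from (\ref{SumDigits}).

\section{Proof of Theorem \ref{theoPrimes}}
\label{secPrimes}

Theorem \ref{theoUpper} gives $b(p)\le pr_p$, which proves
(\ref{Primes}). To approach the value $\log q$, where
$q=\abs{\mathbb{X}}$, we need a code that wastes almost no symbols. We
use a theorem of Lempel \cite{Lempel71}: whenever $1\le n\le q^l$,
there is a cyclic word of length $n$ over $q$ symbols whose $n$
subwords of length $l$ are distinct.

Fix $\epsilon\in(0,1)$. For a large integer $s$, put $M=s^2$ and
$x=M\sqrt{\log M}$. Let $\mathcal{P}$ be the set of primes in
$(x,q^{1-\epsilon}x]$. By the prime number theorem,
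\begin{align}
  \label{PNT}
  \lim_{s\to\infty}\sum_{p\in\mathcal{P}}\frac{\log p}{p}
  =(1-\epsilon)\log q.
\end{align}
Mark the residues $0,\ldots,s-1$ modulo $M$ with $1$, and the residues
$s,2s,\ldots,(s-1)s$ with $0$. The differences cover $[1,s^2-s]$, so
the marker observation applies. To each $p\in\mathcal{P}$ allot
\begin{align}
  u_p=\ceil{\frac{\ceil{\log_q p}}{\floor{p/M}}}
  =(1+o(1))\frac{M\log_q p}{p}
\end{align}
unmarked residues modulo $M$. The estimate is uniform in $p$, since
$p/M$ and $u_p$ are both of order $\sqrt{\log M}$. By (\ref{PNT}) we
have $\sum_p u_p=(1-\epsilon+o(1))M$, so the allotments can be
disjoint for large $s$.

We define a periodic sequence as follows. Marked positions carry their
marks. For each $p\in\mathcal{P}$ take Lempel's word with $n=p$ and
$l=\ceil{\log_q p}$. If $\rho_0<\ldots<\rho_{u_p-1}$ are the residues
allotted to $p$, then position $aM+\rho_i$ carries the letter of this
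word with index $(au_p+i)\bmod p$. All other positions carry $0$. Let
$X_t$ be the symbol at position $Z+t$, where $Z$ is uniform modulo the
period $M\prod_{p\in\mathcal{P}}p$.

The block $X_1^p$ determines $Z\bmod M$. It contains at least
$u_p\floor{p/M}\ge l$ consecutive letters of the word for $p$, at
known positions. Hence it determines $u_p\floor{Z/M}\bmod p$. Since
$0<u_p<p$, it determines $\floor{Z/M}\bmod p$, and so $Z\bmod p$. Thus
$b(p)=\log p$ for all $p\in\mathcal{P}$. Now (\ref{PNT}) with
$\epsilon\to 0$ finishes the proof.

\section{Proof of Theorem \ref{theoTests}}
\label{secTests}

By Theorems \ref{theoUpper} and \ref{theoLower}, all three claims are
statements about $B_r(k,k)$ for summable rates. We use the estimates
of Chebyshev and Mertens \cite[Chapter 2]{MontgomeryVaughan07},
\begin{align}
  \sum_{d\le y}\Lambda(d)=O(y),\quad
  \sum_{d\le y}\frac{\Lambda(d)}{d}=\log y+O(1)
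\end{align}
for $y\ge 1$, and their consequences by partial summation,
\begin{align}
  \sum_{d\le y}\frac{\Lambda(d)}{\sqrt{d}}=O(\sqrt{y}),\quad
  \sum_{d>y}\frac{\Lambda(d)}{d^2}=O(1/y).
\end{align}

Consider the first claim. If (\ref{TestGood}) holds, then
(\ref{Primes}) forces $\liminf_{p\in S}b(p)=0$. If it fails, we take
the summable rates $r_p=p^{-2}+p^{-1}\ind{p\in S}$, with $r_d=0$ for
the other $d$. Every $k\in S$ with $k>1$ is either prime or has a
prime factor $p\le\sqrt{k}$. In both cases $kr_p\ge 1$ for some $p|k$,
so $B_r(k,k)\ge 1$.

For the second claim, let $\kappa_d$ be the least multiple of $d$ in
$S$, with $\kappa_d=\infty$ if there is none. We have
$B_r(k,k)=\log k$ for all $k\in S$ if and only if
$r_d\ge\Lambda(d)/\kappa_d$ for all $d$. Moreover,
\begin{align}
  \sum_d\frac{\Lambda(d)}{\kappa_d}
  &=\sum_{n=1}^\infty\frac{1}{n(n+1)}\sum_{d:\,\kappa_d\le n}\Lambda(d)
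  \nonumber\\
  &=\sum_{n=1}^\infty\frac{\log\lcm(S\cap[1,n])}{n(n+1)}.
\end{align}
Removing finitely many elements of $S$ changes the numerators by a
bounded amount. This proves criterion (\ref{TestBad}).

In particular, let $S$ consist of those $k$ for which $d\log^2d\le k$
whenever $d|k$. Then
$\sum_d\Lambda(d)/\kappa_d\le\sum_d\Lambda(d)/(d\log^2d)<\infty$. A
number $k\le x$ outside $S$ has the form $ad$ with $a<\log^2x$. For
each such $a$ there are $O(x/(a\log x))$ prime powers $d\le x/a$.
Summing over $a$ bounds the number of exceptions by
$O(x\log\log x/\log x)$.

For the third claim, we first take the rates from Theorem
\ref{theoUpper} and put
\begin{align}
  \theta_d(n)&=\min\{1,nr_d/\Lambda(d)\},
  \\
  y(n)&=1+\sum_d\Lambda(d)\theta_d(n)^2.
\end{align}
For $\rho\ge 0$ we have
$\sum_n\min\{n^{-2},\rho^2\}\le\int_0^\infty\min\{t^{-2},\rho^2\}\,
\mathrm{d}t=2\rho$. Therefore
\begin{align}
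  \label{YSum}
  \sum_{n=1}^\infty\frac{y(n)}{n^2}\le\frac{\pi^2}{6}+2\sum_d r_d<\infty.
\end{align}
At most $n/d$ numbers $k\le n$ are divisible by $d$. Splitting the sum
at $d=y(n)$ and applying the Cauchy-Schwarz inequality to its tail, we
obtain
\begin{align}
  &\frac{1}{n}\sum_{k=1}^n b(k)
  \le\sum_d\frac{\Lambda(d)\theta_d(n)}{d}
  \nonumber\\
  &\quad\le\sum_{d\le y(n)}\frac{\Lambda(d)}{d}
  +\Big(y(n)\sum_{d>y(n)}\frac{\Lambda(d)}{d^2}\Big)^{1/2}
  \nonumber\\
  &\quad=\log y(n)+O(1).
\end{align}
Together with (\ref{YSum}), this shows that (\ref{TestMean}) is
necessary.

Conversely, assume (\ref{TestMean}) and put $y_j=C2^{\phi(2^j)}$ with
a constant $C\ge 1$. Since $\phi$ is nondecreasing,
$\sum_j 2^{-j}y_j<\infty$. The rates
\begin{align}
  r_d=\Lambda(d)\sum_{j:\,y_j\ge d}2^{-j}\sqrt{y_j/d}
\end{align}
have the finite sum $O(\sum_j 2^{-j}y_j)$. Let $2^{j-1}<n\le 2^j$ and
$d\le y_j$. Then $kr_d\ge\Lambda(d)$ for all $k\ge 2n\sqrt{d/y_j}$.
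Counting the multiples of $d$ between this threshold and $n$ gives
\begin{align}
  \frac{1}{n}\sum_{k=1}^n B_r(k,k)
  &\ge\sum_{d\le y_j}\Lambda(d)
  \Big(\frac{1}{d}-\frac{1}{n}-\frac{2}{\sqrt{dy_j}}\Big)
  \nonumber\\
  &\ge\phi(n)+\log C-O(1+y_j/n),
\end{align}
with an absolute implied constant. Here $y_j/n\to 0$, and the terms
with $k<k_0$ contribute $o(1)$. For a large enough $C$, Theorem
\ref{theoLower} provides the required process.

\section{Proof of Theorem \ref{theoError}}
\label{secError}

We start with (\ref{ErrorUpper}). Let $\Pi'_p=\Pi_p-\Pi_1$. By
(\ref{Commute}), these projections are mutually orthogonal for
distinct primes. By (\ref{Average}), we have
$\Pi'_p\sum_{i=1}^pU^i=0$. Moreover,
\begin{align}
  \label{LMinusH}
  L(p)-H(p)=\Pi'_p[-\log P(X_1^p)]-D_p,
\end{align}
where $D_p$ is the Kullback-Leibler divergence of
$P(X_1^p=\cdot\,|\Inv_p)$ from $P(X_1^p=\cdot\,)$. Inequality
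(\ref{Domination}) gives $0\le D_p\le\log p$.

The functions $\gamma_i=-\log P(X_0|X_{-i}^{-1})$ converge almost
surely to a limit $\gamma$ by the martingale theorem. They also
converge in $L^2$, because $P(\gamma_i>t)\le\abs{\mathbb{X}}2^{-t}$.
Since $-\log P(X_1^p)=\sum_{i=1}^pU^i\gamma_{i-1}$, we get
\begin{align}
  \Pi'_p[-\log P(X_1^p)]=\sum_{i=1}^pU^i\Pi'_p(\gamma_{i-1}-\gamma).
\end{align}
The Cauchy-Schwarz and Bessel inequalities now yield
\begin{align}
  \sum_{p\le x}\norm{\Pi'_p[-\log P(X_1^p)]}^2
  &\le x\sum_{i<x}\sum_{p\le x}\norm{\Pi'_p(\gamma_i-\gamma)}^2
  \nonumber\\
  &\le x\sum_{i<x}\norm{\gamma_i-\gamma}^2=o(x^2).
\end{align}
As $\sum_{p\le x}\log^2p=o(x^2)$, bound (\ref{ErrorUpper}) follows
from (\ref{LMinusH}).

To prove (\ref{ErrorLower}), we take fair coin flips and let some of
them be repeated after a long delay. The probability of a repetition
will depend weakly on each of many prime phases.

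We may assume that $\epsilon_j\ge j^{-2}$. Let $C$ be a constant to be
fixed at the end, and put $\ell_j=2^{j-3}$. For $j\ge j_0$, let $N_j$
be the power of two with $C\epsilon_j\le 1/N_j<2C\epsilon_j$. If $j_0$
is large, then $N_j$ divides $\ell_j$, and the packing observation
supplies disjoint classes $K_j$ modulo $N_j$. Let $\mathcal{P}_j$ be
the set of primes in $(2^j,2^{j+1})$ and let
$n_j=\abs{\mathcal{P}_j}$, so that $1\le n_j=O(2^j/j)$. Define
\begin{align}
  \psi_j(z)=\frac{1}{2}+\frac{1}{2}\sin\Big(\frac{1}{\sqrt{n_j}}
  \sum_{p\in\mathcal{P}_j}\sin\frac{2\pi z}{p}\Big).
\end{align}

Let $\xi_t$ be fair bits and let $\upsilon_{j,t}$ be uniform on
$[0,1]$, all independent of each other and of $Z$. A frame of level
$j$ is an interval $[t,t+2\ell_j)$ with $(Z+t)\bmod 2\ell_j=0$. It is
called active if $\upsilon_{j,t}\le\psi_j(Z+t)$. A time $t$ is a copy
of level $j$ if $Z+t\in K_j$ and $t$ lies in the second half of an
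active frame of level $j$. We put $X_t=\xi_{t-\ell_j}$ if $t$ is a
copy of level $j$, and $X_t=\xi_t$ if $t$ is not a copy of any level.
This process is ergodic and satisfies (\ref{Phase}).

The pairs $\{t-\ell_j,t\}$, taken over all copies of all levels, are
disjoint. Hence, given $Z$ and the states of all frames, $X_1^p$ is
uniform on the binary words that are constant on each such pair
contained in $[1,p]$.

Fix $j\ge j_0$ and $p\in\mathcal{P}_j$, and write $\ell=\ell_j$, so
that $p/16<\ell<p/8$. Let $\chi_t$ be the indicator that $t$ is a copy
of level $j$. The number of pairs of level $j$ contained in $[1,p]$ is
\begin{align}
  V=\sum_{t=\ell+1}^p\chi_t.
\end{align}
Only levels $i\le j+3$ can have a pair in $[1,p]$. Their frames and
classes are located by $W=Z\bmod 2^{j+1}$. Let $\sigma$ list the
states of the at most nine frames of level $j$ that meet $[1,p]$.

Given $W$, the states of the frames of the other levels $i\le j+3$ are
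independent of $(\sigma,Z\bmod p)$, since they depend on other primes
and other variables $\upsilon_{i,t}$. Thus the law of $X_1^p$ given
$(W,\sigma,Z\bmod p)$ is a product of two factors. The first describes
the times with $Z+t\in K_j$, and its entropy is the number of these
times minus $V$. The second depends on $W$ only. So this law has
entropy $F(W)-V$ for some function $F$. The pair $(W,\sigma)$ takes at
most $2^{j+10}$ values, and $W$ is independent of $Z\bmod p$.
Therefore
\begin{align}
  \label{LV}
  0\le L(p)-\E F(W)+\E(V|Z\bmod p)\le j+10.
\end{align}

Let $\omega=\exp(2\pi\mathrm{i}/p)$. The variable $\omega^{-Z}$ is a
function of $Z\bmod p$ with modulus one and mean zero, so (\ref{LV})
implies
\begin{align}
  \label{Fourier}
  \sqrt{e(p)}\ge\abs{\E[L(p)\omega^{-Z}]}
  \ge\abs{\E[V\omega^{-Z}]}-j-10.
\end{align}
By stationarity, $\E[\chi_t\omega^{-Z}]=\omega^t\E[\chi_0\omega^{-Z}]$.
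Put $u=Z\bmod 2\ell$. The frame containing time $0$ starts at $-u$,
and the residues of $Z-u$ modulo the odd primes are independent,
uniform, and independent of $u$. Using also $\sum_{t=1}^p\omega^t=0$,
we obtain
\begin{align}
  \abs{\E[V\omega^{-Z}]}
  &=\Big|\sum_{t=1}^{\ell}\omega^t\Big|\cdot
  \abs{\E[\ind{Z\in K_j,\,u\ge\ell}\omega^{-u}]}
  \nonumber\\
  &\quad\cdot\abs{\E[\psi_j(Z)\omega^{-Z}]}.
  \label{ThreeFactors}
\end{align}
In each of the first two factors, the powers of $\omega$ lie in an arc
of length at most $\pi/4$. So these factors are at least $\ell/2$ and
$1/(4N_j)$, respectively.

For the third factor, put $Y=\sin(2\pi Z/p)$ and let $Y'$ be the sum
of the corresponding variables for the other primes in
$\mathcal{P}_j$. Then $Y$ and $Y'$ are independent and symmetric, with
$\E Y^2=1/2$ and $\E Y'^2\le n_j/2$. Taking the imaginary part, and
using $y\sin y\ge 2y^2/\pi$ for $\abs{y}\le 1$ and
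$\cos y\ge 1-y^2/2$, we get
\begin{align}
  \abs{\E[\psi_j(Z)\omega^{-Z}]}
  &\ge\frac{1}{2}\E\Big[Y\sin\frac{Y}{\sqrt{n_j}}\Big]
  \E\cos\frac{Y'}{\sqrt{n_j}}
  \nonumber\\
  &\ge\frac{3}{8\pi\sqrt{n_j}}.
\end{align}
Hence (\ref{ThreeFactors}) is at least $cC\epsilon_j\sqrt{p\log p}$
with an absolute constant $c>0$. We fix $C=2/c$. Since
$\epsilon_j\ge j^{-2}$, the term $j+10$ in (\ref{Fourier}) is smaller
than $\epsilon_j\sqrt{p\log p}$ for large $p$, and (\ref{ErrorLower})
follows.

\end{document}
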